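# A Simultaneous Deterministic Perturbation Actor-Critic Algorithm Whose Number of Policy Evaluations Is Independent of the Number of States

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many stationary policies must be evaluated to solve a discounted Markov decision process when the actor is told only their approximate state values. We show that this number can be bounded independently of the state space. For $m$ actions and effective horizon $H$, a deterministic one-simulation perturbation algorithm finds a policy that is $\epsilon$-optimal at every state after $\tilde O(mH^4\log(1/\epsilon))$ evaluations. The state space may even be infinite, and no ergodicity or smoothness is assumed. Each state selects its Hadamard perturbation sequence from its own past values. We also prove a lower bound for all actors, including randomized and centralized ones. For a fixed discount factor, the evaluation complexity is $\Theta(m\log(1/\epsilon))$, and a further factor nearly linear in $H$ is unavoidable.**

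## I. Introduction

Policy iteration solves a Markov decision process (MDP) by alternating between evaluating a policy and improving it [1]. The number of alternations needed for a given accuracy does not depend on the number of states. The improvement step, however, needs the model or the action values. Often all that is available is a simulator or a valuation routine that reports what a given policy is worth in each state. The actor must then discover good actions by perturbing the policy and observing the change in these values.

Simultaneous perturbation stochastic approximation (SPSA) [2] is designed for such feedback. Bhatnagar et al. [3] replace its random perturbations by the rows of a Hadamard matrix. Bhatnagar and Kumar [4] use SPSA in an actor-critic algorithm. Chinthalapati and Bhatnagar [5] combine the two ideas for finite action sets. In their algorithm all states are perturbed together, each state reads only its own value, and the length of the perturbation cycle depends only on the number of actions.

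This suggests that the number of evaluations might not have to grow with the state space $S$ at all. The analysis in [5] does not settle the question. It concerns asymptotic convergence to local maxima, and its orthogonality relations involve only the components belonging to one state. The value of a state also responds to perturbations at every state that can be reached from it.

The known remedies for this interference either depend on $|S|$ or restrict the model. Chandramouli et al. [6] show that an exactly orthogonal, zero-mean cycle for $p$ parameters has length at least $p+1$, and here $p=|S|(m-1)$. Random perturbations amount to estimating the diagonal of a matrix from matrix-vector products [7]. Controlling every entry through a union bound then costs a factor $\log|S|$ [8]. The dimension-free bound of [9] is a Euclidean bound relative to a Frobenius norm, and gives no dimension-free accuracy at each state. Kutadinata et al. [10] allow agents to share a perturbation signal when they are weakly coupled. Kash et al. [11] place an independent bandit learner in each state, under mixing assumptions and with bounds polynomial in $|S|$.

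In this paper we remove the dependence on $S$ without assuming anything about the dynamics. Each state uses the list of its own rounded observations as a label, and the label selects its perturbation sequence. States with different labels have nearly orthogonal sequences. States that keep the same label interfere fully, but a renewal argument shows that, up to a small error, this only multiplies the advantage of an action by a positive number. Policy improvement is insensitive to such a factor. To our knowledge, the resulting Theorem 1 is the first bound for this feedback model that guarantees near-optimality at every state and is independent of $|S|$. Theorem 2 shows that its dependence on $m$ and $\epsilon$ is optimal.

Section II describes the model and Section III the algorithm. Section IV proves the upper bound and Section V the lower bound. Section VI treats a simulation-based critic, and Section VII concludes.

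## II. A Prelude

### A. Markov Decision Process

The action set $A$ has $m\ge2$ elements, the rewards $R(i,a)$ lie in $[0,1]$, and the discount factor is $\alpha\in(0,1)$. Put
$$H=1/(1-\alpha),\qquad \Lambda=1+\ln H .$$
We write $P_aV(i)$ for the expectation of $V$ at the next state when action $a$ is taken in state $i$. In Sections III and IV, $S$ is an arbitrary measurable space, and all kernels and functions are measurable. In Sections V and VI it is finite. The norm $\|\cdot\|$ is the supremum norm.

A stationary randomized policy $\pi$ assigns a probability vector $\pi_i$ on $A$ to each state $i$. Let $P^\pi$ be its transition kernel and $V^\pi$ its value function. The operator $G^\pi=\sum_{n\ge0}(\alpha P^\pi)^n$ is nonnegative and has norm $H$. Define
$$Q^\pi(i,a)=R(i,a)+\alpha P_aV^\pi(i),\qquad d^\pi(i,a)=Q^\pi(i,a)-V^\pi(i).$$
Let $V^*,Q^*$ be the optimal value functions, and let $g(i,a)=V^*(i)-Q^*(i,a)\ge0$. A policy is *$\epsilon$-optimal* if $\|V^*-V^\pi\|\le\epsilon$.

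We use two standard relations:
$$V^{\pi'}-V^\pi=G^{\pi'}\Big[\sum_a\pi'_{\cdot}(a)\,d^\pi(\cdot,a)\Big],\tag{1}$$
$$|d^\pi(i,a)+g(i,a)|\le\|V^*-V^\pi\|.\tag{2}$$
To check (1), apply $I-\alpha P^{\pi'}$ to both sides. For (2), note that $d^\pi+g$ is the difference of $(V^*-V^\pi)(i)$ and $\alpha P_a(V^*-V^\pi)(i)$, both of which lie in $[0,\|V^*-V^\pi\|]$.

### B. The Feedback Model

A *$\tau$-critic* receives a stationary randomized policy $\pi$ and returns a function $\hat V$ with $\|\hat V-V^\pi\|\le\tau$. Its errors may be adversarial and may depend on the past. One call is an *evaluation*. The actor knows $S$, $A$ and $\alpha$, and observes nothing except the answers of the critic.

The following example shows the difficulty. State 1 leads to state 2, which leads to an absorbing state with zero reward. Action $a^1$ pays $\alpha/2$ in state 1 and $0$ in state 2. Action $a^0$ pays $0$ in state 1 and $1$ in state 2. If both states choose $a^1$ with probability $x$, then $V(1)=\alpha-\alpha x/2$. A shared perturbation therefore steers state 1 away from its better action. Any prescribed $\pm1$ cycle of length $C$ is shared by two states once $|S|>2^C$.

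## III. The Algorithm

The following constants depend only on $\alpha$:
$$T=\lceil32H\Lambda\rceil,\quad \zeta=\frac1{32H},\quad \delta=\frac1{512H^3},\quad b=\lceil\log_2(128H^2+1)\rceil,\quad \ell=2(b+1)T^2 .$$
Fix an injective $b$-bit encoding of the grid $\zeta\mathbb Z\cap[-2H,2H]$.

### A. The Perturbations

The Sylvester-Hadamard matrix of order $2^{bT}$ has entries $(-1)^{\langle u,z\rangle}$, where $u,z\in\mathbb F_2^{bT}$. We use only a few of its rows. Regard $z$ as $T$ blocks of $b$ bits, and let $z^{<t}$ be $z$ with blocks $t,\dots,T$ set to zero.

**Definition:** A *design* is a table of row indices $u_{t,q}$, $1\le t\le T$, $1\le q\le\ell$, such that the functions $\kappa_t(z)=\frac1\ell\sum_{q=1}^\ell(-1)^{\langle u_{t,q},z\rangle}$ satisfy
$$\sum_{t:\,z^{<t}\ne0}|\kappa_t(z^{<t})|\le1\qquad\text{for all }z\in\mathbb F_2^{bT}.\tag{3}$$

This notion combines small-bias sets [12] with the idea of tree codes [13]. Designs exist by Lemma 1. One design is fixed in advance and serves for every MDP with discount factor $\alpha$.

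### B. The Probe

A *probe* takes a policy $\pi$, an action $a$, a set $W\subseteq S$ and a scale $\rho>0$. It runs for rounds $t=1,\dots,T$, and in round $t$ each state $i$ obtains a *reading* $c_t(i)$ as follows.

Step 1: Form the label $\lambda_t(i)\in\mathbb F_2^{bT}$, consisting of the encodings of $c_1(i),\dots,c_{t-1}(i)$ followed by zeros. For $q=1,\dots,\ell$, set
$$\triangle_{t,q}(i)=(-1)^{\langle u_{t,q},\lambda_t(i)\rangle},\qquad \triangle_{t,\ell+q}(i)=-\triangle_{t,q}(i).$$

Step 2: For $q=1,\dots,2\ell$, obtain the evaluation $\hat V_{t,q}$ of the policy
$$\bar\pi_i=\pi_i+\delta\,\mathbf 1_W(i)\,\frac{1+\triangle_{t,q}(i)}2\,(e_a-\pi_i),\tag{4}$$
where $e_a$ is the point mass at $a$. This is a convex combination of $\pi_i$ and $e_a$, so no projection is needed.

Step 3: Let $c_t(i)$ be the grid point nearest to the one-simulation estimate
$$\frac1{\ell\rho}\sum_{q=1}^{2\ell}\frac{\hat V_{t,q}(i)}{\delta\,\triangle_{t,q}(i)}.\tag{5}$$

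The probe uses $2\ell T$ evaluations and returns $Y(i)=\frac1T\sum_{t=1}^Tc_t(i)$. Splitting states according to their observed behavior is reminiscent of partition refinement for model minimization [14]. Here the refinement stops after $T$ rounds, whether or not the partition has stabilized.

### C. The Policy Update

The actor keeps a deterministic policy $\pi$ and a set $B(i)\subseteq A$ of candidate actions in each state. Initially $\pi$ chooses one fixed action everywhere, and $B(i)=A$. Put $J=\lceil\log_2(64H^2)\rceil$.

A *test* of action $a$ at accuracy $D$ starts with $W=\{i:a\in B(i)\}$. For $l=0,\dots,J-1$, it runs a probe with $\rho=16HD/2^l$ and then treats each $i\in W$ as follows.

- If $Y(i)>1/4$, then $i$ is marked positive and leaves $W$.
- If $Y(i)<-1/4$, then $i$ is marked negative and leaves $W$. If moreover $l\le1$, then $a$ is deleted from $B(i)$.
- Otherwise $i$ stays in $W$.

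After the last probe, all states marked positive switch to action $a$. The deletions are a form of the classical elimination of suboptimal actions [1].

A *sweep* tests each of the $m$ actions in turn. *Phase* $k=0,1,\dots$ consists of $\lceil2H\rceil$ sweeps at accuracy $D=H/2^k$.

All states run the same deterministic program on a common clock, and state $i$ reads only the numbers $\hat V(i)$. States need no identifiers and exchange no messages.

## IV. Convergence Analysis

*Lemma 1:* A design exists. Indeed, independent uniform indices $u_{t,q}$ form a design with probability at least $1-(2/e)^{(b+1)T}$.

*Proof:* Fix $z$ and signs $\eta_1,\dots,\eta_T\in\{\pm1\}$. The quantity $\ell\sum_{t:z^{<t}\neq0}\eta_t\kappa_t(z^{<t})$ is a sum of at most $\ell T$ independent uniform signs. By Hoeffding's inequality, it exceeds $\ell$ with probability at most $e^{-\ell/(2T)}=e^{-(b+1)T}$. There are $2^{(b+1)T}$ choices of $z$ and of the signs. ■

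Call a probe *admissible* if $|d^\pi(i,a)|\le\rho$ on $W$ and $\tau\le2^{-17}\rho/H^4$. For such a probe put
$$f(j)=\mathbf 1_W(j)\,d^\pi(j,a)/\rho,\qquad K_t(i,j)=\kappa_t(\lambda_t(i)+\lambda_t(j)),\qquad h_{t,i}=G^\pi[K_t(i,\cdot)f].$$
Then $|f|\le1$, $|K_t|\le1$ and $K_t(i,i)=1$. The function $h_{t,i}$ depends on $i$ only through $\lambda_t(i)$.

*Lemma 2:* In an admissible probe, $|c_t(i)-h_{t,i}(i)|\le\zeta$ for all $t$ and $i$.

*Proof:* Put $x_q=(1+\triangle_{t,q})/2$. By (1), the policy (4) has value $V^\pi+\delta\rho\,G^{\bar\pi}[x_qf]$. Since $\|P^{\bar\pi}-P^\pi\|\le2\delta$,
$$\|G^{\bar\pi}-G^\pi\|=\|G^{\bar\pi}\alpha(P^{\bar\pi}-P^\pi)G^\pi\|\le2\delta H^2 .$$
Replacing each $\hat V_{t,q}$ in (5) by $V^\pi+\delta\rho\,G^\pi[x_qf]$ therefore changes (5) by at most
$$\frac{2\tau}{\delta\rho}+4\delta H^2\le\frac\zeta4+\frac\zeta4 .$$
After the replacement, pair the terms $q$ and $\ell+q$. The contributions of $V^\pi$ cancel, and $x_q-x_{\ell+q}=\triangle_{t,q}$. Thus (5) becomes
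$$\frac1\ell\sum_{q=1}^\ell\triangle_{t,q}(i)\,G^\pi[\triangle_{t,q}f](i)=h_{t,i}(i).$$
As $|h_{t,i}|\le H$, rounding to the grid adds an error of at most $\zeta/2$. ■

The next lemma is the main step.

*Lemma 3:* In an admissible probe, for every state $i$ there is a number $w(i)\in[1,H]$ such that
$$|Y(i)-w(i)f(i)|\le1/8 .$$

*Proof:* Fix all the answers of the critic and fix $i$. Let $\lambda_{T+1}$ be the label formed from all $T$ readings. The sets $U_t=\{j:\lambda_t(j)=\lambda_t(i)\}$ satisfy
$$S=U_1\supseteq U_2\supseteq\dots\supseteq U_{T+1}\ni i .$$
Let $(X_n)$ be the Markov chain with kernel $P^\pi$ and $X_0=i$. Define
$$\sigma_t=\inf\{n\ge1:X_n\in U_t\},\qquad s_t=E\sum_{0\le n<\sigma_t}\alpha^n .$$
The times $\sigma_t$ are nondecreasing, and $1=s_1\le\dots\le s_{T+1}\le H$. With the convention $\alpha^\infty=0$, we have $E\alpha^{\sigma_t}=1-s_t/H$. The inequality $1-1/x\le\ln x$ gives
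$$\sum_{t=1}^T\frac{s_{t+1}-s_t}{s_{t+1}}\le\ln H.\tag{6}$$
Put $\chi_t(j)=|K_t(i,j)|\,\mathbf 1\{j\notin U_t\}$. Applying (3) to $z=\lambda_{T+1}(i)+\lambda_{T+1}(j)$ gives
$$\sum_{t=1}^T\chi_t(j)\le1\qquad\text{for every }j.\tag{7}$$

If $j\in U_{t+1}$, then $h_{t,j}=h_{t,i}$ and $c_t(j)=c_t(i)$. Lemma 2, applied at $j$, yields
$$|h_{t,i}(j)-c_t(i)|\le\zeta\qquad\text{for all }j\in U_{t+1}.\tag{8}$$
By the strong Markov property,
$$h_{t,i}(i)=f(i)+E\sum_{0<n<\sigma_{t+1}}\alpha^nK_t(i,X_n)f(X_n)+E\big[\alpha^{\sigma_{t+1}}h_{t,i}(X_{\sigma_{t+1}})\big].$$
By (8), the left side is within $\zeta$ of $c_t(i)$, and the last term is within $\zeta$ of $(1-s_{t+1}/H)c_t(i)$. In the middle term, the times $\sigma_t\le n<\sigma_{t+1}$ contribute at most $s_{t+1}-s_t$ in absolute value. At the remaining times $0<n<\sigma_t$ we have $X_n\notin U_t$. Hence
$$\Big|\frac{s_{t+1}}Hc_t(i)-f(i)\Big|\le2\zeta+(s_{t+1}-s_t)+I_t,\qquad I_t=E\sum_{0<n<\sigma_t}\alpha^n\chi_t(X_n).$$
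Multiplying by $w_t=H/s_{t+1}\in[1,H]$, we obtain
$$|c_t(i)-w_tf(i)|\le H\Big(2\zeta+\frac{s_{t+1}-s_t}{s_{t+1}}+\frac{I_t}{s_t}\Big).\tag{9}$$

Split the range $0<n<\sigma_t$ into the intervals $[\sigma_{v-1},\sigma_v)$, $2\le v\le t$. Using $s_t\ge s_v$, then (7), and then (6),
$$\sum_{t=1}^T\frac{I_t}{s_t}\le\sum_{v=2}^T\frac1{s_v}\,E\sum_{\sigma_{v-1}\le n<\sigma_v}\alpha^n\sum_{t=v}^T\chi_t(X_n)\le\sum_{v=2}^T\frac{s_v-s_{v-1}}{s_v}\le\ln H .$$
Let $w(i)$ be the average of the $w_t$. Averaging (9) over $t$ gives
$$|Y(i)-w(i)f(i)|\le2H\zeta+\frac{2H\ln H}T\le\frac18 .\qquad■$$

For $i\in W$, Lemma 3 has the following consequences:
$$\begin{aligned}Y(i)>1/4&\ \Longrightarrow\ d^\pi(i,a)>\rho/(8H),\\ Y(i)<-1/4&\ \Longrightarrow\ d^\pi(i,a)<-\rho/(8H),\\ |Y(i)|\le1/4&\ \Longrightarrow\ |d^\pi(i,a)|\le\rho/2.\end{aligned}\tag{10}$$

Say that $(\pi,B)$ is *$D$-good* if $\pi$ is $D$-optimal, each $B(i)$ contains every action with $g(i,a)=0$, and $g(i,a)\le10HD$ for all $a\in B(i)$.

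*Lemma 4:* Let $\tau\le2^{-19}D/H^5$. A phase at accuracy $D$ turns a $D$-good pair into a $(D/2)$-good pair, and all its probes are admissible.

*Proof:* Consider a test of $a$ that starts from a $D$-good pair. By (2), $|d^\pi(i,a)|\le11HD$ on the initial set $W$. Every scale used exceeds $D/(4H)$, so the condition on $\tau$ holds in every probe. By induction, the third line of (10) shows that all $J$ probes are admissible. It also shows that a state that is never marked has $|d^\pi(i,a)|\le16HD/2^J\le D/(4H)$.

If $a$ is deleted from $B(i)$, then $\rho\ge8HD$, so $d^\pi(i,a)<-D$. By (2), $g(i,a)>0$. If $a$ remains in $B(i)$, then $i$ was not marked negative in the first two probes, so $d^\pi(i,a)\ge-4HD$. In that case (2) gives
$$g(i,a)\le5HD.\tag{11}$$

Let $\pi'$ be the policy after the test. Only states with $d^\pi(i,a)>0$ switch, so $V^{\pi'}\ge V^\pi$ by (1). The pair is therefore still $D$-good. Moreover, every $i$ in the initial set $W$ satisfies
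$$V^{\pi'}(i)\ge Q^\pi(i,a)-D/(4H).\tag{12}$$
Indeed, if $i$ switches, then $V^{\pi'}(i)=Q^{\pi'}(i,a)\ge Q^\pi(i,a)$. If it does not, then $d^\pi(i,a)\le D/(4H)$.

Let $V$ and $V'$ be the value functions before and after a sweep. For each $i$, apply (12) to the test of an action that is optimal at $i$. Since values never decrease,
$$\|V^*-V'\|\le\alpha\|V^*-V\|+D/(4H).$$
After $\lceil2H\rceil$ sweeps the error is at most $e^{-2}D+D/4\le D/2$. Together with (11), this proves the lemma. ■

*Theorem 1:* Consider any MDP with $m$ actions on any measurable state space. Let $0<\epsilon<H$ and $\tau\le2^{-19}\epsilon/H^5$. With any $\tau$-critic, the deterministic policy obtained after $\lceil\log_2(H/\epsilon)\rceil$ phases is $\epsilon$-optimal. The number of evaluations is at most
$$C\,mH^4\Lambda^5\,\lceil\log_2(H/\epsilon)\rceil,$$
where $C$ is an absolute constant. Every policy evaluated in phase $k$ is $(2H/2^k)$-optimal.

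*Proof:* The initial pair is $H$-good, and $D>\epsilon$ in every phase that is run. Lemma 4 gives the first claim. A phase uses $\lceil2H\rceil\cdot m\cdot J\cdot2\ell T=O(mH^4\Lambda^5)$ evaluations. Finally, in an admissible probe (1) gives $\|V^{\bar\pi}-V^\pi\|\le\delta\rho H\le D$. ■

*Remark:* The design can be made explicit. For every dimension $d$ and $0<\mu<1$, Alon et al. [12] construct $O((d/\mu)^2)$ vectors $u\in\mathbb F_2^d$ over which the average of $(-1)^{\langle u,z\rangle}$ has modulus at most $\mu$ for every $z\ne0$. Taking $d=bT$ and $\mu=1/T$, and using these vectors in every round, gives (3) with $\ell=O(b^2T^4)$. Theorem 1 then holds with $H^6\Lambda^8$ in place of $H^4\Lambda^5$.

## V. A Lower Bound

We now allow the actor to be randomized and to use the values of all states jointly. The argument is of the resisting oracle type [15]. We first treat actors in which all states follow the same local rule, and then reduce the general case to this one.

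Fix $0<\epsilon<H/2$, $\tau>0$ and an integer $N\ge1$. Put
$$\gamma=\min(\tau,\epsilon)/(8H),\qquad \Gamma=\gamma\mathbb Z\cap[-2H,2H].$$
Let $\Pi$ be a finite $(\gamma/H)$-net, in the $\ell_1$ norm, of the probability vectors on $A$. By (1), rounding every $\pi_i$ to $\Pi$ changes $V^\pi$ by at most $\gamma H$.

A *rule* $\xi$ assigns an element of $\Pi$ to each sequence over $\gamma\mathbb Z$ of length less than $N$. Sequences with an entry outside $\Gamma$ receive a fixed default element, so there are finitely many rules. A *labelling of length $t\le N$* of a finite MDP assigns a sequence $y(i)\in(\gamma\mathbb Z)^t$ to each state. Write $y_{<s}$ for the first $s-1$ entries of $y$. The labelling is *consistent* with $\xi$ if, for all $i$ and $s\le t$,
$$\Big|y_s(i)-\sum_a\xi(y_{<s}(i))_a\,[R(i,a)+\alpha P_ay_s(i)]\Big|\le2\gamma.\tag{13}$$
Disjoint unions of consistent labellings are consistent. We use two further facts.

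(F1) By contraction, $y_s$ is within $2\gamma H$ of the value of the policy $i\mapsto\xi(y_{<s}(i))$. In particular, all entries of the labels lie in $\Gamma$.

(F2) A consistent labelling of length less than $N$ can be lengthened by one entry, by solving the linear equations behind (13) exactly and rounding to $\gamma\mathbb Z$. The same works if consistent new entries are already prescribed on a closed set of states, by treating these as boundary values.

Say that $\xi$ *hides $D$ for $t$ steps* if some finite MDP has a consistent labelling of length $t$ in which two states $i^+,i^-$ have equal labels and $V^*(i^+)-V^*(i^-)\ge D$. Every rule hides $H$ for $0$ steps, as two absorbing states with rewards $1$ and $0$ show.

*Lemma 5:* Suppose that $\xi$ hides $D>0$ for $t$ steps and that $t+m-1\le N$. Then $\xi$ hides $\alpha D/2$ for $t+m-1$ steps.

*Proof:* Lengthen the labelling to $t+m-1$. Add a state $j^-$ with zero reward that moves to $i^+$ or $i^-$ with probability $1/2$ each. Give it a consistent label $y$ by rounding. Choose $\phi\in\mathbb R^m$ orthogonal to the $m-1$ vectors $\xi(y_{<s})$, $t<s\le t+m-1$, and normalized so that $\max_a\phi_a=\max_a|\phi_a|=1/2$.

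Add a state $j^+$ with zero reward that, under action $a$, moves to $i^\pm$ with probability $1/2\pm\phi_a$. Give it the same label $y$. The sums in (13) for $j^+$ and $j^-$ differ by
$$\alpha\langle\xi(y_{<s}),\phi\rangle\,(y_s(i^+)-y_s(i^-)).$$
The last factor vanishes for $s\le t$, and the inner product vanishes for $s>t$. The labelling is thus consistent, and $V^*(j^+)-V^*(j^-)\ge\alpha D/2$. ■

The next proof uses Minkowski's centroid theorem [16]. If $\mathcal K$ is a compact convex set of dimension at most $n$, with centroid $\bar z$ taken in its affine hull, then $\bar z-(x-\bar z)/n\in\mathcal K$ for all $x\in\mathcal K$. Consequently, for $x,x'\in\mathcal K$ and $0\le\mu\le1/(n+1)$,
$$\bar z+\mu(x-x')=\mu x+(1-\mu)\Big[\bar z-\frac\mu{1-\mu}(x'-\bar z)\Big]\in\mathcal K.\tag{14}$$

*Lemma 6:* Let $n\ge1$ satisfy $2^{m-1}\alpha^{3n}>1$. Suppose that $\xi$ hides $D>0$ for $t$ steps and that $t+n\le N$. Then $\xi$ hides $\alpha D/(6H^2(n+1))$ for $t+n$ steps.

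*Proof:* Lengthen the labelling to $t+n$, and put $p=1-\alpha$. We adjoin *auxiliary states* with zero reward. Each is specified by a vector $r\in[0,1]^m$ and a distribution $\nu$ on the auxiliary states. Under action $a$, it moves to $i^+$ with probability $pr_a$, to $i^-$ with probability $p(1-r_a)$, and according to $\nu$ with probability $\alpha$.

For $s\le t$, let $v_s$ be the solution of $v=\alpha(p\,y_s(i^+)+\alpha v)$, rounded to $\gamma\mathbb Z$. All auxiliary states receive labels $(v,z)$ with this common prefix and a *suffix* $z\in(\gamma\mathbb Z)^n$. Then (13) holds for $s\le t$, whatever $r$ and $\nu$ are. The remaining conditions read
$$\|z-e(r,z)-\alpha^2k\|\le2\gamma,\tag{15}$$
where $k$ is the mean suffix under $\nu$, and
$$e_s(r,z)=\alpha p\big[y_{t+s}(i^-)+\langle\xi(v,z_{<s}),r\rangle\,(y_{t+s}(i^+)-y_{t+s}(i^-))\big].$$
Note that $e_s$ is affine in $r$ and depends on $z$ only through $z_{<s}$.

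Let $Z$ be the set of all suffixes that occur in finite consistent collections of auxiliary states. It is nonempty by (F2), applied to a single auxiliary state, and it is finite by (F1). By taking a union, fix one collection in which all of $Z$ occurs. Let $\mathcal K$ be the convex hull of $Z$, with centroid $\bar z$. Any $(r,z,k)\in[0,1]^m\times(\gamma\mathbb Z)^n\times\mathcal K$ satisfying (15) is realized by adjoining one more state. In particular, such a $z$ belongs to $Z$.

For $r\in[0,1]^m$, let $Z_r\subseteq Z$ be the set of $z\in(\gamma\mathbb Z)^n$ such that
$$\|z-e(r,z)-\alpha^2(\alpha x+p\bar z)\|\le\gamma\quad\text{for some }x\in Z.\tag{16}$$
Let $\mathcal C=[-\gamma/2,\gamma/2)^n$. The cubes $z-e(r,z)+\mathcal C$, for $z\in(\gamma\mathbb Z)^n$, cover $\mathbb R^n$, because the coordinates of $z$ can be chosen one after another. The set $\alpha^3(Z+\mathcal C)+\alpha^2p\bar z$ has volume $\alpha^{3n}|Z|\gamma^n$, and every cube that meets it has $z\in Z_r$. Hence
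$$|Z_r|\ge\alpha^{3n}|Z|.$$

There are $2^{m-1}$ vectors $r\in\{1/3,2/3\}^m$ with $r_1=2/3$. By the choice of $n$, two distinct ones, $r$ and $r'$, have a common element $z\in Z_r\cap Z_{r'}$. Let $x$ and $x'$ be the corresponding points in (16). After exchanging the two if necessary, there is an action $a$ with $r_a=2/3$ and $r'_a=1/3$. With $\theta=p/(n+1)\le1/2$, define
$$r^\pm=r\pm\theta(r-r'),\qquad k^\pm=\alpha x+p\Big[\bar z\pm\frac\alpha{n+1}(x-x')\Big].$$
Then $r^\pm\in[0,1]^m$, and $k^\pm\in\mathcal K$ by (14). The vector in (15) is affine in $(r,k)$, so at $(r^\pm,z,k^\pm)$ its norm is at most $(1+2\theta)\gamma\le2\gamma$.

We may therefore adjoin states $j^\pm$ with parameters $(r^\pm,\nu^\pm)$, where $\nu^\pm$ has mean suffix $k^\pm$. We also adjoin a state $j^0$ with parameters $(r,(\nu^++\nu^-)/2)$. All three are consistent with the label $(v,z)$.

Put $D'=V^*(i^+)-V^*(i^-)\ge D$. An auxiliary state with parameters $(r,\nu)$ has optimal value
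$$\alpha p\,[V^*(i^-)+D'\max_ar_a]+\alpha^2\sum_j\nu(j)V^*(j).$$
Since $r^+_a=2/3+\theta/3$ and $r^-_1=2/3$,
$$V^*(j^+)+V^*(j^-)-2V^*(j^0)\ge\alpha p\theta D/3 .$$
One of $V^*(j^\pm)$ thus exceeds $V^*(j^0)$ by at least $\alpha p\theta D/6$, as claimed. ■

*Lemma 7:* Suppose that every rule hides $2\epsilon$ for $N$ steps. Then every randomized actor that makes at most $N-1$ evaluations fails to return an $\epsilon$-optimal policy, with probability greater than $1/2$, for some finite MDP and some $\tau$-critic.

*Proof:* Consider first a deterministic actor. We may assume that it makes exactly $N-1$ queries, and we treat its output as query $N$. The critic rounds all queries to $\Pi$.

Given a rule, let $\mathcal Y_t$ be the set of labels that occur in consistent labellings of length $t$. This set depends only on the values of the rule on sequences shorter than $t$. By (F1) and (F2), each $y\in\mathcal Y_t$ with $t<N$ has between $1$ and $|\Gamma|$ extensions in $\mathcal Y_{t+1}$. Call the smallest one its *first extension*.

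For each rule $\xi$, fix a consistently labelled MDP $M_\xi$ that witnesses the hypothesis and contains every label in $\mathcal Y_N$. As there are finitely many rules, these MDPs have at most $n_0$ states for some $n_0$. Take $|S|=n_0(|\Pi||\Gamma|)^N$.

The critic constructs a rule while it answers. After $t$ queries it holds disjoint *pools* of states, one for each $y\in\mathcal Y_t$, each of size $n_0(|\Pi||\Gamma|)^{N-t}$. The states in pool $y$ have received the answers $y$, and their rounded queries were $\xi(y_{<s})$ for $s\le t$. Initially there is the single pool $S$.

At query $t+1$, define $\xi(y)$ to be the most frequent rounded query in pool $y$. Use the default element on the other sequences of length $t$. This determines $\mathcal Y_{t+1}$. The states of pool $y$ whose rounded query was $\xi(y)$ are numerous enough to fill a pool for each extension of $y$. Fill these pools and answer their states accordingly.

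The other states of pool $y$ *retire*. Each copies the rewards and transition probabilities of a state labelled $y$ in some consistent labelling of length $t$, with every successor labelled $y'$ replaced by a placeholder $[y']$. The answers attributed to $[y']$ are $y'$, continued by repeated first extensions. From query $t+1$ on, a retired state is answered by computing the sum in (13), with its actual rounded query and the answers of the placeholders, and rounding to $\gamma\mathbb Z$.

After query $N$, embed $M_\xi$ in the pools, respecting labels, and retire the unused states in the same way. Identify each placeholder with a state of $M_\xi$ whose label is the full answer sequence of that placeholder. This defines an MDP on $S$.

In this MDP, every answer has Bellman residual at most $2\gamma$ for the corresponding rounded query. Every answer is therefore within $3\gamma H\le\tau$ of the value of the submitted policy. For the output $\pi$, the two states $i^\pm$ of $M_\xi$ satisfy
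$$V^\pi(i^+)\le V^\pi(i^-)+6\gamma H<V^*(i^-)+\epsilon\le V^*(i^+)-\epsilon .$$
So the actor fails.

We now pass to randomized actors. The construction depends only on the sequence of rounded queries, of which there are finitely many. Each sequence gives an MDP and a critic. This critic gives the constructed answers as long as the rounded queries follow the sequence, and afterwards gives the exact values of the rounded queries. We obtain a finite family $\mathcal F$ of instances, and every deterministic actor fails on at least one of them.

For a transcript $h$, let $\omega(h)$ be the largest number of instances compatible with $h$ on which a deterministic continuation succeeds. Then
$$\omega(h)=\max_\pi\sum_{\hat V}\omega(h,\pi,\hat V)$$
while evaluations remain. After the last evaluation, $\omega(h)$ is the largest number of compatible instances that share an $\epsilon$-optimal policy. At the empty transcript, $\omega\le|\mathcal F|-1$.

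Place $L$ independent uniform members of $\mathcal F$ on disjoint copies of $S$. Queries, answers and $\epsilon$-optimality all decompose over the copies. By backward induction, the function $\omega$ of the union is the product of those of the copies. Every deterministic actor therefore succeeds with probability at most $(1-1/|\mathcal F|)^L$, which is below $1/2$ for large $L$. Averaging over the randomness of the actor completes the proof. ■

*Theorem 2:* Let $0<\epsilon<H/2$, and let $\tau>0$ be arbitrarily small. Suppose that an actor makes at most $N^*$ evaluations and, for every finite MDP with $m$ actions and every $\tau$-critic, returns an $\epsilon$-optimal policy with probability at least $1/2$. Then
$$N^*\ge(m-1)\Big\lfloor\frac{\ln(H/(2\epsilon))}{\ln(2/\alpha)}\Big\rfloor .$$
If $\alpha\ge0.9$ and $n=\lfloor(m-1)H/5\rfloor$, then also
$$N^*\ge n\Big\lfloor\frac{\ln(H/(2\epsilon))}{\ln(7H^2(n+1))}\Big\rfloor .$$

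*Proof:* Let $N$ be the right side in question, which we may assume is positive. Every rule hides $H$ for $0$ steps. For the first bound, repeated use of Lemma 5 shows that every rule hides $2\epsilon$ for $N$ steps. For the second bound, $\ln(1/\alpha)\le1/(0.9H)$ gives
$$3n\ln(1/\alpha)\le\tfrac23(m-1)<(m-1)\ln2 .$$
Since also $6/\alpha\le7$, repeated use of Lemma 6 gives the same conclusion. Lemma 7 now yields $N^*\ge N$. ■

For fixed $\alpha$, sufficiently small $\epsilon$ and $0<\tau\le2^{-19}\epsilon/H^5$, Theorems 1 and 2 show that the optimal number of evaluations is $\Theta(m\log(1/\epsilon))$.

## VI. Application to a Simulation-Based Critic

Let $S$ be finite. We evaluate each submitted policy $\bar\pi$ by the temporal difference recursion used in [5], restarted at $V_0=0$ and run with a constant step $\beta$:
$$V_{l+1}(i)=(1-\beta)V_l(i)+\beta\,[R(i,a_l(i))+\alpha V_l(X_l(i))],\qquad l=0,\dots,L-1.$$
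Here $a_l(i)$ is a fresh sample from $\bar\pi_i$, and $X_l(i)$ is a simulated next state under that action. The critic returns $V_L$.

*Corollary 1:* Let $N$ be the number of evaluations in Theorem 1, let $\tau=2^{-19}\epsilon/H^5$, and let $0<\eta<1$. Take
$$\beta=\frac{\tau^2}{8H^3\ln(2|S|N/\eta)},\qquad L=\Big\lceil\frac H\beta\ln\frac{2H}\tau\Big\rceil .$$
Then the output is $\epsilon$-optimal with probability at least $1-\eta$. If the algorithm is rerun with $\epsilon=\eta=2^{-k}$ for $k=1,2,\dots$, then with probability one all but finitely many outputs are exactly optimal.

*Proof:* The iterates stay in $[0,H]$. The error $\mathcal E_l=V_l-V^{\bar\pi}$ satisfies
$$\mathcal E_{l+1}=M\mathcal E_l+\beta\psi_l,\qquad M=(1-\beta)I+\beta\alpha P^{\bar\pi},$$
where $\psi_l$ is a martingale difference with $\|\psi_l\|\le H$. Since $\|M\|=1-\beta/H$, we have $\|M^L\mathcal E_0\|\le\tau/2$.

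Each coordinate of $\sum_l\beta M^{L-1-l}\psi_l$ is a sum of martingale differences whose squared bounds add up to at most $\beta H^3$. By Azuma's inequality, it exceeds $\tau/2$ in modulus with probability at most
$$2\exp\big(-\tau^2/(8\beta H^3)\big)=\eta/(|S|N).$$
A union bound over states and evaluations, followed by Theorem 1, gives the first claim.

A deterministic $\epsilon$-optimal policy uses only actions with $g(i,a)\le\epsilon$. It is therefore optimal once $\epsilon$ is below every positive value of $g$. The second claim follows from the Borel-Cantelli lemma. ■

## VII. Conclusions

A discounted MDP can be solved at every state from a number of state-value evaluations that does not depend on the state space. Deterministic one-simulation Hadamard perturbations suffice, provided that each state selects its sequence from its own past readings. For a fixed discount factor, the optimal number of evaluations is $\Theta(m\log(1/\epsilon))$. Neither randomization nor central processing of the values improves this order.

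Two limitations remain. The dependence on the horizon is determined only between $H$ and $H^4$, up to logarithmic factors. Also, the results count evaluations, and the cost of one evaluation generally grows with the state space. Because the critic must be accurate to order $\epsilon/H^5$, Corollary 1 does not compete in sample size with methods whose actor observes individual transitions. It would be useful to determine the exact power of $H$ and the coarsest critic for which a state-independent bound is possible.
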